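# Solvability of Inverse Linear–Quadratic Differential Games with State- and Control-Dependent Noise: A Return Difference Criterion and Completeness for Semidefinite Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a stabilizing feedback profile is a Nash equilibrium of some infinite-horizon linear–quadratic (LQ) differential game with state- and control-dependent noise. The answer depends on the correlation $\rho\in[0,1]$ between the state noise and each player's control noise. For $\rho=0$ and input matrices of full column rank, a weighted mean-square return difference inequality is necessary and sufficient. For $\rho>0$, this inequality, relaxed by the factor $1-\rho^2$, characterizes the profiles that become equilibria once hidden states are appended to the plant. At $\rho=1$, every stabilizing profile does. For prescribed plants and every $\rho>0$, we prove that every open spectrahedron is a linear image of a normalized solution set, already with one scalar input. Consequently, for rational $\rho>0$, deciding solvability exactly is polynomial-time equivalent to semidefinite feasibility, and every solvability test by polynomial inequalities has degree exponential in the state dimension.

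**Keywords:** Differential Games; Inverse Stochastic Differential Games; Return Difference; Semidefinite Programming.

## 1 Introduction

Inverse differential games explain observed interactions by cost functions under which the observed strategies form a Nash equilibrium. When the players are humans, the dynamics contain noise that grows with the state and the controls [1]. A basic question is then which behaviors admit such an explanation at all. Its answer tells us whether data can refute the equilibrium hypothesis and how hard it is to find a consistent cost.

For one player with a scalar input and no noise, Kalman [2] showed that optimality is decided by the return difference of the feedback loop. His criterion was extended to several inputs in [3] and to deterministic games in [4]. The corresponding solution sets are described by linear matrix inequalities [5] and by kernel representations [6]. If the cost may contain state–control cross weights, every stabilizing gain is optimal [7], and the guaranteed margins depend on the size of these weights [8]. For regulators with state-dependent noise, optimality has been related to dissipativity and stability margins in [9].

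For state- and control-dependent noise, iterative inverse methods are available for mean-field social control [10]. For games, Günther et al. [11] characterize each player's solution set as the intersection of a kernel with a cone of admissible weights. Their set is non-empty because the data are assumed to come from an equilibrium. It remained open when this assumption can hold, whether Kalman's criterion has a counterpart, and how complicated the intersection can be.

To answer these questions, we let the correlation $\rho$ between state and control noise vary from the independent case $\rho=0$ to the single Wiener process $\rho=1$ of [11]. The paper makes three contributions:

- A return difference inequality that characterizes equilibrium behavior up to hidden states. For $\rho=0$ it requires input matrices of full column rank and decides solvability on the given plant (Theorem 1).
- A universality theorem for every $\rho>0$: with one scalar input, the values that the data allow for certain normalized entries of the value matrix can form any open spectrahedron (Theorem 2).
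- Equivalence of exact solvability with semidefinite feasibility for every rational $\rho>0$, together with unconditional exponential lower bounds (Theorem 3, Corollary 2). Without noise, the problem with scalar inputs is decidable in polynomial time.

## 2 Problem Formulation

Let $\mathcal I=\{1,\dots,N\}$ and $\rho\in[0,1]$. Let $\omega,\nu_1,\dots,\nu_N$ be independent scalar Wiener processes and set $\omega_j:=\rho\,\omega+\sqrt{1-\rho^2}\,\nu_j$. The plant is

$$dx=\Big(Ax+\sum_{j}B_ju_j\Big)dt+Cx\,d\omega+\sum_jD_ju_j\,d\omega_j, \tag{1}$$

with $x\in\mathbb R^n$ and $u_j\in\mathbb R^{m_j}$. We write $|v|_M^2:=v^\top Mv$, $\|v\|_M^2:=\mathbb E\int_0^\infty|v(t)|_M^2\,dt$, and $\langle X,Y\rangle:=\operatorname{tr}(X^\top Y)$. The space $L^2$ consists of the processes with $\|v\|<\infty$ that are progressively measurable for the filtration of the Wiener processes. By Itô's formula, the drift of $|x|_P^2$ is

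$$\mathcal G_P(x,u)=2x^\top P\Big(Ax+\sum_jB_ju_j\Big)+\Big|Cx+\rho\sum_jD_ju_j\Big|_P^2+(1-\rho^2)\sum_j|D_ju_j|_P^2 .$$

For strategies $u_j=-K_jx$, let $A_{cl}:=A-\sum_jB_jK_j$ and $C_{cl}:=C-\rho\sum_jD_jK_j$. Then $\mathcal G_P=x^\top\mathcal L(P)x$, where

$$\mathcal L(P):=A_{cl}^\top P+PA_{cl}+C_{cl}^\top PC_{cl}+(1-\rho^2)\sum_jK_j^\top D_j^\top PD_jK_j .$$

The second moment of the state evolves under the adjoint $\mathcal L^*$.

**Assumption 1.** The profile $K=(K_1,\dots,K_N)$ is stabilizing, i.e., $\mathbb E|x(t)|^2\to0$ for every initial state.

We use the following standard facts [12]. Assumption 1 holds if and only if $\mathcal L(P)\prec0$ for some $P\succ0$. In that case $\mathcal L$ is invertible and $-\mathcal L^{-1}$ preserves positive definiteness and semidefiniteness. Moreover, adding an input $e\in L^2$ to the drift or the diffusion gives $\|x\|\le c(|x(0)|+\|e\|)$ and $\mathbb E|x(t)|^2\to0$.

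Player $i$ minimizes

$$J_i=\|x\|_{Q_i}^2+\sum_j\|u_j\|_{R_{ij}}^2,\qquad Q_i\succ0,\quad R_{ii}\succ0,\quad R_{ij}\succeq0. \tag{2}$$

**Definition 1** ([11]). The profile $K$ is a *Nash equilibrium* if no player can lower $J_i$, for any initial state, by a unilateral change of gain that keeps the profile stabilizing. The *solution set* $\Theta$ consists of all weights $\theta=(Q_i,R_{ij})_{i,j}$ as in (2) for which $K$ is a Nash equilibrium. We call $K$ *rationalizable* if $\Theta\ne\varnothing$.

An observer may not know every variable that the players care about. The next definition accounts for this.

**Definition 2.** An *extension* is a plant of the form (1) with state $(x,s)$, whose $x$-component obeys the original equation and for which the gains $[K_j\;\,0]$ are stabilizing. The components of $s$, if any, are called *hidden states*.

All extensions generate the same trajectories of $x,u_1,\dots,u_N$.

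**Problem 1.** Let (1) and $K$ be given and let Assumption 1 hold. Decide whether $K$ is rationalizable on the plant, and whether it is rationalizable on some extension. Determine how complicated $\Theta$ can be.

## 3 Solvability of Inverse Stochastic Differential Games

We address Problem 1 in five steps. After stating the equilibrium conditions, we prove the return difference criterion. We then encode a matrix pencil in a plant, compute the resulting solution set, and deduce the complexity of the inverse problem.

### 3.1 Equilibrium Conditions

Let $\tilde Q_i:=Q_i+\sum_{j\ne i}K_j^\top R_{ij}K_j$. For $\rho=1$, the following conditions are those of [11, Lemma 2].

**Lemma 1.** *Let Assumption 1 hold. Then $K$ is a Nash equilibrium if and only if, for every $i$, there is a symmetric $P_i$ with*

$$\mathcal L(P_i)+\tilde Q_i+K_i^\top R_{ii}K_i=0, \tag{3}$$

$$\big(R_{ii}+(1-\rho^2)D_i^\top P_iD_i\big)K_i=B_i^\top P_i+\rho D_i^\top P_iC_{cl}. \tag{4}$$

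*With $W_i:=R_{ii}+D_i^\top P_iD_i$ and $u_j=-K_jx$ for $j\neq i$, these equations are equivalent to*

$$|x|_{\tilde Q_i}^2+|u_i|_{R_{ii}}^2+\mathcal G_{P_i}(x,u)=|u_i+K_ix|_{W_i}^2\qquad\forall x,u_i. \tag{5}$$

*The lemma remains true if $Q_i\succeq0$ is allowed.*

**Proof.** Equation (3) has a unique solution $P_i\succeq0$, the *value matrix*. Let $\Gamma$ be the right side of (4) minus its left side, and let $e:=u_i+K_ix$. The left side of (5) is the quadratic form in $x$ given by the left side of (3), plus $2e^\top\Gamma x+|e|_{W_i}^2$. This proves the equivalence with (5). By Itô's formula, a stabilizing deviation of player $i$ has cost

$$|x(0)|_{P_i}^2+\mathbb E\int_0^\infty\big(2e^\top\Gamma x+|e|_{W_i}^2\big)dt .$$

(Sufficiency) If $\Gamma=0$, no deviation is profitable.

(Necessity) If $\Gamma\ne0$, the gain $K_i+\tau\Gamma$ is stabilizing for small $\tau>0$ and makes the integrand at most $-\tau|\Gamma x|^2$. It is profitable whenever $\Gamma x(0)\neq0$. ∎

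The weights $R_{ij}$ with $j\ne i$ enter only through $\tilde Q_i$. They can therefore be set to zero when deciding rationalizability.

### 3.2 Return Difference Criterion

The *test system* of player $i$ is obtained from (1) by deleting the term driven by the player's private noise $\nu_i$ and setting

$$u_i=-K_ix+e,\qquad u_j=-K_jx\quad(j\ne i),\qquad e\in L^2 .$$

Along it, $|x|_P^2$ has drift $\mathcal G_P^i:=\mathcal G_P-(1-\rho^2)|D_iu_i|_P^2$. Since $\mathcal G^i_P\le\mathcal G_P$ for $P\succ0$, the test system is mean-square stable.

**Definition 3.** Player $i$ satisfies the *return difference inequality* if there are $W\succ0$ and $\varepsilon>0$ such that

$$(1-\rho^2)\|u_i\|_W^2+\varepsilon\big(|a|^2+\|x\|^2\big)\le\|e\|_W^2+|a|_W^2 \tag{6}$$

holds along the test system for all $e\in L^2$ and all initial states $x(0)=D_ia$, $a\in\mathbb R^{m_i}$.

For $m_i=1$ one can take $W=1$, so that (6) contains no unknown weight. The next lemma uses Willems' available storage [13], as does the stochastic bounded real lemma [14]. The case $\rho=0$ is singular and needs a separate estimate.

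**Lemma 2.** *Let Assumption 1 and (6) hold, and let $B_i$ have full column rank if $\rho=0$. Then there are $P\succeq0$ and $\eta>0$ such that $D_i^\top PD_i\prec W$ and*

$$H(x,u_i):=|u_i+K_ix|_W^2-(1-\rho^2)|u_i|_W^2-\mathcal G_P^i(x,u)\ \ge\ \eta|x|^2\qquad\forall x,u_i. \tag{7}$$

**Proof.** Let $\eta:=\varepsilon/2$. For an arbitrary initial state $x_0$ of the test system, define

$$\begin{aligned}\Phi(x_0,e)&:=(1-\rho^2)\|u_i\|_W^2-\|e\|_W^2+\eta\|x\|^2\\&\;=-\rho^2\|e\|_W^2-2(1-\rho^2)\langle e,WK_ix\rangle_{L^2}+(1-\rho^2)\|K_ix\|_W^2+\eta\|x\|^2 .\end{aligned}$$

We first show that $\sup_e\Phi(x_0,e)\le c|x_0|^2$. Here and below, the constants do not depend on $x_0$ or $e$. Split $x=x^0+x^e$ into free and forced responses and let $\varphi:=-\Phi(0,e)$. By (6) with $a=0$, we have $\varphi\ge\eta\|x^e\|^2$. We claim that

$$|\langle e,WK_ix^0\rangle_{L^2}|\le c\,|x_0|\sqrt\varphi . \tag{8}$$

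If $\rho>0$, Young's inequality gives $\varphi\ge c_1\|e\|^2-c_2\|x^e\|^2$ with $c_1>0$. Hence $\|e\|^2\le c\varphi$, and (8) follows.

If $\rho=0$, let $B_i^+B_i=I$ and apply Itô's formula to $(B_i^+x^e)^\top WK_ix^0$. Its expectation vanishes at $t=0$ and as $t\to\infty$. Since $e$ does not enter the diffusion, its drift is $e^\top WK_ix^0$ plus a bilinear form in $(x^e,x^0)$. The left side of (8) is thus at most $c\|x^e\|\|x^0\|$, which again gives (8).

In both cases, $\Phi(x_0,e)\le-\varphi+c|x_0|\sqrt\varphi+c|x_0|^2\le c'|x_0|^2$.

For $\delta>0$, the bounded quadratic functional $\Phi-\delta\|e\|^2$ is uniformly concave in $e$. Its maximizer is therefore linear in $x_0$, and its maximum is $|x_0|_{P_\delta}^2$ for a symmetric $P_\delta$. Taking $e=0$ shows $P_\delta\succeq0$. As $\delta\downarrow0$, these matrices increase and remain bounded, so they converge to some $P$.

Apply a constant input $e$ on $[0,h]$, followed by the maximizer for the initial state $x(h)$, driven by the Wiener increments after $h$. This input lies in $L^2$ because the maximizer is linear in the initial state. Hence

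$$|x_0|_{P_\delta}^2\ge\mathbb E\int_0^h\Big((1-\rho^2)|u_i|_W^2-|e|_W^2+\eta|x|^2-\delta|e|^2\Big)dt+\mathbb E|x(h)|_{P_\delta}^2 .$$

Subtracting $|x_0|_{P_\delta}^2$, dividing by $h$, and letting first $h\downarrow0$ and then $\delta\downarrow0$ yields (7). Finally, (6) gives $\Phi(D_ia,e)\le|a|_W^2-\varepsilon|a|^2$, so $D_i^\top PD_i\preceq W-\varepsilon I$. ∎

**Theorem 1.** *Let Assumption 1 hold, and let all $B_i$ have full column rank if $\rho=0$. Then $K$ is rationalizable on some extension if and only if every player satisfies the return difference inequality. In that case:*

1. *If $\rho=0$, then $K$ is rationalizable on the plant itself.*
2. *If $\rho>0$, then $m_1+\dots+m_N$ hidden states suffice.*

*If $\rho=1$, the inequality holds for every stabilizing profile.*

**Proof.** (Necessity) Inequality (6) for an extension implies (6) for the plant, because $\|x\|\le\|(x,s)\|$. We may thus assume that (5) holds on the plant itself. Since $R_{ii}+(1-\rho^2)D_i^\top P_iD_i\succeq(1-\rho^2)W_i$, it implies

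$$|x|_{\tilde Q_i}^2+(1-\rho^2)|u_i|_{W_i}^2+\mathcal G_{P_i}^i\le|e|_{W_i}^2 .$$

Along the test system, $\mathbb E\int_0^\infty\mathcal G^i_{P_i}dt=-|D_ia|_{P_i}^2=|a|^2_{R_{ii}}-|a|_{W_i}^2$. Integration gives (6) with $W=W_i$.

(Sufficiency, $\rho=0$) Take $P$ and $H$ from Lemma 2. For fixed $x$, the function $H$ is affine in $u_i$ and bounded below, so it does not depend on $u_i$. Thus $H=|x|_{Q_i}^2$ with $Q_i\succ0$. With $R_{ii}:=W-D_i^\top PD_i\succ0$ and $R_{ij}:=0$ for $j\neq i$, the definition of $H$ becomes (5).

(Sufficiency, $\rho>0$) Now $H(0,u_i)=\rho^2|u_i|^2_{W-D_i^\top PD_i}$. Together with (7), this shows that $H$ is positive definite. Choose $R_{ii}\succ0$ so small that $H-\rho^2|u_i|_{R_{ii}}^2$ is still positive definite. Then $\Lambda_i:=W-D_i^\top PD_i-R_{ii}\succ0$, and completing the square gives

$$H-\rho^2|u_i|_{R_{ii}}^2=|G_ix+\rho u_i|_{\Lambda_i}^2+|x|_{\bar Q_i}^2$$

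for some $G_i$ and some $\bar Q_i\succ0$. For each player, append the hidden state $s_i\in\mathbb R^{m_i}$ with

$$ds_i=-s_i\,dt+G_ix\,d\omega+u_i\,d\omega_i .$$

The extended closed loop is stable. The drift of $|s_i|_{\Lambda_i}^2$ is

$$g_i:=-2|s_i|_{\Lambda_i}^2+|G_ix+\rho u_i|_{\Lambda_i}^2+(1-\rho^2)|u_i|_{\Lambda_i}^2 .$$

Consequently,

$$|x|_{\bar Q_i}^2+2|s_i|_{\Lambda_i}^2+|u_i|_{R_{ii}}^2+\mathcal G_P+g_i=H+\mathcal G_P^i+(1-\rho^2)|u_i|_W^2=|u_i+K_ix|_W^2 .$$

This is (5) for the value function $|x|_P^2+|s_i|_{\Lambda_i}^2$.

It remains to make the state weight definite in the other players' hidden states. Add $\tau\sum_{j\ne i}|s_j|^2$ to the value function. Under $u_j=-K_jx$, its drift is $-2\tau\sum_{j\neq i}|s_j|^2$ plus $\tau$ times a quadratic form in $x$. Subtracting this drift from the state cost preserves (5) and gives a positive definite weight for small $\tau>0$.

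Finally, for $\rho=1$, inequality (6) follows from $\|x\|\le c(|a|+\|e\|)$. ∎

**Corollary 1.** *Let Assumption 1 hold with $C=0$, and let $D_i=0$, $m_i=1$, $B_i\ne0$ for all $i$. Let $S_i(\lambda):=1-K_i(\lambda I-A_{cl})^{-1}B_i$.*

1. *$K$ is rationalizable if and only if $\inf_{f\in\mathbb R}(1+f^2)\big(1-|S_i(\mathrm if)|^2\big)>0$ for all $i$. For rational data, this is decidable in polynomial time.*
2. *For $0<\rho<1$, $K$ is rationalizable on some extension if and only if $\|S_i\|_\infty<(1-\rho^2)^{-1/2}$ for all $i$.*

**Proof.** Inequality (6) is equivalent to the existence of $\varepsilon>0$ with

$$1-(1-\rho^2)|S_i(\mathrm if)|^2\ge\varepsilon\,|(\mathrm ifI-A_{cl})^{-1}B_i|^2\qquad\forall f\in\mathbb R .$$

One direction follows from Parseval's identity, applied pathwise, and the other from long sinusoidal inputs. The squared norm on the right lies between two positive multiples of $(1+f^2)^{-1}$, and $S_i(\infty)=1$. Theorem 1 now gives item 2. The plant itself does not depend on $\rho$, so Theorem 1 with $\rho=0$ gives item 1. Positivity of a rational function on $\mathbb R\cup\{\infty\}$ is decided by Sturm's theorem. ∎

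**Remark 1.** Item 1 is the strict form of Kalman's criterion [2], [4]. Correlated noise acts like the cross weights of [7], [8], although (2) contains none. Item 2 gives the exact resulting loss of margin. In the model of [11], no stabilizing behavior can refute the equilibrium hypothesis unless hidden states are excluded.

### 3.3 Encoding of Matrix Pencils

We turn to prescribed plants with $\rho>0$. Let $\mathbb M$ be the algebra of real block-diagonal $k\times k$ matrices with given block sizes $k_1,\dots,k_r$. A single block is allowed. For symmetric $F_0,\dots,F_q\in\mathbb M$, let

$$F(p):=F_0+\sum_{j=1}^qp_jF_j .$$

The set $\{p\in\mathbb R^q\mid F(p)\succ0\}$ is called an *open spectrahedron*.

Let $\Delta:=\operatorname{diag}(1,\dots,k)$. Let $\Omega\in\mathbb M$ be the skew-symmetric matrix whose entries above the diagonal equal one within each block. Set

$$E:=\Omega-\tfrac12\Delta^2,\qquad\gamma:=\rho^{-2}-1,\qquad\kappa:=2+\gamma+\gamma^2 .$$

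Consider one player with a scalar input $u$ and the state $x=(Y,z,s)\in\mathbb M\times\mathbb R^2\times\mathbb R^{q+1}$, governed by

$$\begin{aligned}
dY&=(EY+z_1I+z_2\Delta)\,dt+\Delta Y\,d\omega,\\
dz_1&=(-\langle I,Y\rangle-\kappa z_1+z_2+u)\,dt-z_2\,d\omega,\\
dz_2&=(-\langle\Delta,Y\rangle-\kappa z_2)\,dt+(\rho^{-2}z_2-z_1)\,d\omega+\rho^{-1}u\,d\omega_1,\\
ds_j&=(-s_j+\langle F_j,\Delta Y\rangle)\,dt+(\delta_{j0}z_2-\langle F_j,Y\rangle)\,d\omega,\qquad j=0,\dots,q,
\end{aligned} \tag{9}$$

where $\delta_{j0}$ is the Kronecker symbol. The observed strategy is $u=-z_2$. Under it,

$$\begin{aligned}dz_1&=(-\langle I,Y\rangle-\kappa z_1)\,dt-z_2\,d\omega,\\ dz_2&=(-\langle\Delta,Y\rangle-\kappa z_2)\,dt+(\gamma z_2-z_1)\,d\omega-\sqrt\gamma\,z_2\,d\nu_1 .\end{aligned}$$

Let $b$ and $d$ be the unit vectors of the coordinates $z_1$ and $z_2$. Then $B=b$, $D=d/\rho$ and $K=d^\top$, so (3) and (4) read

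$$Q=-\mathcal L(P)-R\,dd^\top, \tag{10}$$

$$(R+\gamma\,d^\top Pd)\,z_2=b^\top Px+d^\top PC_{cl}\,x\qquad\forall x. \tag{11}$$

The idea is that, at $z=0$, the noise mixes the rows of $Y$ while conserving $\mathbb E[Y^\top Y]$. The stationary second moments of $Y$ thus form a cone of semidefinite matrices. This mechanism is known from quantum dynamical semigroups and noiseless subsystems [15], [16]. The states $z$ and $s$ pair that cone with the pencil through (11).

Let $\mathsf L_Z$ and $\mathsf R_Z$ denote left and right multiplication by $Z$ on $\mathbb M$. Let $\mathcal L_0$ be the Lyapunov operator of $dY=EY\,dt+\Delta Y\,d\omega$, acting on self-adjoint operators on $\mathbb M$.

**Lemma 3.** $\ker\mathcal L_0^*=\{\mathsf R_Z\mid Z=Z^\top\in\mathbb M\}$.

**Proof.** In terms of commutators,

$$\mathcal L_0^*(X)=[\mathsf L_\Omega,X]-\tfrac12[\mathsf L_\Delta,[\mathsf L_\Delta,X]].$$

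Every $\mathsf R_Z$ commutes with left multiplications and is therefore annihilated.

Conversely, let $\mathcal L_0^*(X)=0$. Since $\langle X,[\mathsf L_\Omega,X]\rangle=0$, pairing with $X$ shows that $[\mathsf L_\Delta,X]$ has Frobenius norm zero. Hence $X$ commutes with $\mathsf L_\Delta$, and then also with $\mathsf L_\Omega$. Polynomials in $\Delta$ give all diagonal matrix units. Multiplying $\Omega$ by these on both sides gives the other matrix units of $\mathbb M$. Thus $X$ commutes with every $\mathsf L_Y$, and $X(Y)=X(\mathsf L_YI)=YZ$ with $Z:=X(I)$. Self-adjointness gives $Z=Z^\top$. ∎

**Lemma 4.** *The strategy $u=-z_2$ stabilizes (9). The matrix $P_0$ defined by $|x|_{P_0}^2=\langle Y,Y\rangle+|z|^2$ satisfies (11) with $R=0$, and $-\mathcal L(P_0)$ is a positive definite form in $z$ alone.*

**Proof.** For $P_0$, the right side of (11) is $z_1+(\gamma z_2-z_1)=\gamma z_2$, as required. We have $E+E^\top+\Delta^2=0$, and the terms coupling $Y$ and $z$ cancel. Hence

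$$x^\top\mathcal L(P_0)x=-2\kappa|z|^2+(1+\gamma)z_2^2+(\gamma z_2-z_1)^2\le-\kappa|z|^2 . \tag{12}$$

The pair $(Y,z)$ evolves autonomously. By (12), the trace of its second moment $X(t)$ is non-increasing. The time averages of $X(t)$ therefore have a limit point $\bar X\succeq0$, which is stationary and satisfies $\operatorname{tr}\bar X=\lim_t\operatorname{tr}X(t)$.

By (12), the $zz$-block of $\bar X$ vanishes, so $\bar X=\operatorname{diag}(\bar X_{YY},0)$. The $YY$-block of the stationarity equation and Lemma 3 give $\bar X_{YY}=\mathsf R_Z$. Its $Yz_1$-block gives $-\mathsf R_ZI=0$. Thus $\bar X=0$, and $(Y,z)$ is mean-square stable. The state $s$ is a stable filter driven by $(Y,z)$, so it also tends to zero in mean square. ∎

For a solution $(Q,R,P)$ of (10) and (11) with $R>0$, define the normalized entries of the value matrix

$$p_j(\theta):=P_{z_2s_j}/R,\qquad j=1,\dots,q.$$

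Under the normalization $R=1$, these are linear functions of $\theta=(Q,R)$. Let $TY:=(\langle F_j,Y\rangle)_{j=0}^q$. For symmetric $Z\in\mathbb M$, let

$$X(Z):=\operatorname{diag}\big(\mathsf R_Z,\;0,\;\tfrac12T\mathsf R_ZT^\top\big).$$

**Lemma 5.** *If (10) and (11) hold with $R>0$, then*

$$\langle Q,X(Z)\rangle=2R\,\langle F(p(\theta)),Z\rangle\qquad\forall Z=Z^\top\in\mathbb M. \tag{13}$$

**Proof.** Write $X=X(Z)$. Since $Xd=0$, we have $\mathcal L^*(X)=A_{cl}X+XA_{cl}^\top+C_{cl}XC_{cl}^\top$. Its blocks are

$$\begin{aligned}
YY&:\ \mathcal L_0^*(\mathsf R_Z)=0, & sY&:\ T\mathsf L_\Delta\mathsf R_Z-T\mathsf R_Z\mathsf L_\Delta=0,\\
ss&:\ -T\mathsf R_ZT^\top+T\mathsf R_ZT^\top=0,\qquad & zz,\ sz&:\ 0,\\
Yz_1&:\ -Z, & Yz_2&:\ -\Delta Z .
\end{aligned}$$

By (10), it follows that

$$\langle Q,X\rangle=-\langle P,\mathcal L^*(X)\rangle=2\langle P_{Yz_1},Z\rangle+2\langle P_{Yz_2},\Delta Z\rangle .$$

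At $x=(Z,0,0)$ we have $C_{cl}x=(\Delta Z,0,-TZ)$, so (11) gives

$$\langle P_{Yz_1},Z\rangle+\langle P_{Yz_2},\Delta Z\rangle=\sum_{j=0}^qP_{z_2s_j}\langle F_j,Z\rangle .$$

At $x=d$, equation (11) reads

$$R+\gamma P_{z_2z_2}=P_{z_1z_2}-P_{z_2z_1}+\gamma P_{z_2z_2}+P_{z_2s_0}.$$

Hence $P_{z_2s_0}=R$, and (13) follows. ∎

### 3.4 Universality of Solution Sets

Lemma 5 shows that the pencil constrains every consistent cost. Our main result is that there is no other constraint on $p(\theta)$.

**Theorem 2.** *Let $\rho\in(0,1]$ and let $F$ be any pencil as above. For the single-input plant (9), which has $n=\dim\mathbb M+q+3$ states, and the stabilizing strategy $u=-z_2$,*

$$\{p(\theta)\mid\theta\in\Theta\}=\{p\in\mathbb R^q\mid F(p)\succ0\}. \tag{14}$$

*If $Q\succeq0$ is allowed, every solution still satisfies $F(p(\theta))\succeq0$. For the direct sum of $N$ such plants, with one player acting on each, both statements hold player by player.*

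**Proof.** (Necessity) If $Z\succeq0$ is non-zero, then $X(Z)\succeq0$ is non-zero. By (13), $Q\succ0$ implies $\langle F(p(\theta)),Z\rangle>0$ for all such $Z\in\mathbb M$, so $F(p(\theta))\succ0$. Likewise, $Q\succeq0$ implies $F(p(\theta))\succeq0$.

(Sufficiency) Let $F:=F(p)\succ0$ and $\ell(s):=s_0+\sum_{j\ge1}p_js_j$. We construct a solution with $R=1$. The matrix $U:=(E^\top-I)^{-1}\Delta\in\mathbb M$ exists because $E+E^\top\prec0$. Define the symmetric matrix $P_1$ by

$$x^\top P_1x=2z_1\langle F,Y\rangle+2\big(z_2+\langle U,Y\rangle\big)\ell(s).$$

Then $d^\top P_1d=0$, $b^\top P_1x=\langle F,Y\rangle$ and $d^\top P_1C_{cl}x=z_2-\langle F,Y\rangle$. So (11) holds with $R=1$, and $(P_1)_{z_2s_j}=p_j$.

On the subspace $z=0$, the diffusion of $z$ vanishes. There, the terms of $x^\top\mathcal L(P_1)x$ that contain $s$ add up to $2\ell(s)\langle(E^\top-I)U-\Delta,Y\rangle=0$. The remaining terms give

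$$-x^\top\mathcal L(P_1)x=2\langle I,Y\rangle\langle F,Y\rangle-2\langle U,Y\rangle\langle\Delta F,Y\rangle+2\langle\Delta U,Y\rangle\langle F,Y\rangle .$$

Write this form as $\langle Y,\mathsf HY\rangle$ with $\mathsf H$ self-adjoint. For symmetric $Z\in\mathbb M$,

$$\langle\mathsf H,\mathsf R_Z\rangle=2\langle I,FZ\rangle-2\langle U,\Delta FZ\rangle+2\langle\Delta U,FZ\rangle=2\langle F,Z\rangle .$$

Let $\hat F\succ0$ be obtained from $F$ by multiplying its $l$-th block by $2/k_l$. Then also $\langle\mathsf R_{\hat F},\mathsf R_Z\rangle=2\langle F,Z\rangle$. By Lemma 3, $\mathsf H-\mathsf R_{\hat F}$ is orthogonal to $\ker\mathcal L_0^*$. It therefore equals $\mathcal L_0(\Pi)$ for some self-adjoint $\Pi$. Set

$$P:=P_1+\operatorname{diag}(\Pi,0,\tau I)+\mu P_0,\qquad\tau,\mu>0,$$

and define $Q$ by (10). The second summand annihilates $b$ and $d$, and the third satisfies (11) with $R=0$. Hence (11) still holds with $R=1$, and the entries $P_{z_2s_j}$ are unchanged. On $z=0$,

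$$\begin{aligned}x^\top Qx&=\langle Y,Y\hat F\rangle+\tau\big(2|s|^2-2s^\top T(\Delta Y)-|TY|^2\big)\\&\ge\langle Y,Y\hat F\rangle+\tau\big(|s|^2-|T(\Delta Y)|^2-|TY|^2\big).\end{aligned}$$

Fix $\tau$ so small that this is positive definite in $(Y,s)$. By Lemma 4, the parameter $\mu$ adds $\mu$ times a positive definite matrix to the $zz$-block of $Q$ and changes nothing else. By the Schur complement, $Q\succ0$ for large $\mu$. Lemma 1 now gives $\theta=(Q,1)\in\Theta$ with $p(\theta)=p$.

(Several players) In a direct sum, the $i$-th diagonal blocks of $P_i$ and $Q_i$ satisfy (10) and (11) for the $i$-th plant, which gives necessity. Conversely, take $P_i$ and $Q_i$ block diagonal and $R_{ij}=0$ for $j\neq i$. Use the above solution in block $i$, and the state weight $I$ with its Lyapunov solution in every other block. ∎

**Remark 2.** The pencil enters (9) only through $s$, which is never fed back. Rationalizable and non-rationalizable instances therefore share the same feedback loop, path by path. For $\rho>0$, no criterion that depends only on this loop can decide solvability on a prescribed plant.

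### 3.5 Complexity of the Inverse Problem

*Strict semidefinite feasibility* asks whether a rational symmetric pencil $G(\xi)=G_0+\sum_j\xi_jG_j$ is positive definite for some real $\xi$. It is polynomial-time many-one equivalent to the version with $G(\xi)\succeq0$ [17, Proposition 1]. No polynomial-time algorithm is known for these problems. Sign testing for arithmetic circuits [18] and simple stochastic games [19] reduce to them. We call a problem *SDP-hard* if strict semidefinite feasibility many-one reduces to it in polynomial time.

**Theorem 3.** *Fix a rational $\rho\in(0,1]$ and consider rational data satisfying Assumption 1. Deciding whether $\Theta\ne\varnothing$ is polynomial-time many-one equivalent to strict semidefinite feasibility. Moreover:*

1. *It is SDP-hard for every fixed $N\ge1$ with scalar inputs, also if $Q_i\succeq0$ is allowed.*
2. *For $\rho=1$, it is SDP-hard with $C=0$ and scalar inputs, if $N$ is part of the input.*
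3. *Deciding whether some $\theta\in\Theta$ satisfies a given strict linear inequality is SDP-hard even for one scalar input and under the promise $\Theta\ne\varnothing$.*

**Proof.** Parameterize the solutions $(P_i,R_{ii})$ of the linear equations (4) by a rational basis. By Lemma 1, $\Theta\ne\varnothing$ if and only if $R_{ii}\succ0$ and $-\mathcal L(P_i)-K_i^\top R_{ii}K_i\succ0$ can be achieved for all $i$. This is a strict semidefinite feasibility problem. The converse reduction is item 1.

(Item 1) Given $G$, let $p=(t,\xi)$ and

$$F(p):=-I+\operatorname{diag}\Big(t,\;tG_0+\sum_j\xi_jG_j\Big).$$

By scaling, each of $F(p)\succ0$ and $F(p)\succeq0$ is solvable if and only if $G$ is strictly feasible. The plant (9) is computable from $F$ in polynomial time. Apply Theorem 2 to $N$ copies of it.

(Item 2) Start from the one-player instance. For $j=1,\dots,n$, add a player whose $D_j$ is the $j$-th unit vector and whose $K_j$ is the $j$-th row of $-C$. All indices $j$ in this paragraph refer to the new players. Let $P\succ0$ solve $\mathcal L(P)=-I-\sum_jK_j^\top K_j$, and set

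$$B_j:=P^{-1}(K_j^\top-C_{cl}^\top PD_j).$$

Replace $A$ by $A+\sum_jB_jK_j$ and $C$ by $0$. Then $A_{cl}$, $C_{cl}$ and $\mathcal L$ are unchanged, and so are the conditions of the original player. Every new player satisfies (3) and (4) with $P_j=P$, $R_{jj}=1$ and a state weight $Q_j\succeq I$.

(Item 3) Use the pencil $F(p)+p_*I$ with one more variable $p_*$. It is positive definite for large $p_*$, so $\Theta\ne\varnothing$. By (14), some $\theta\in\Theta$ has $p_*(\theta)<1$ if and only if $G$ is strictly feasible. The inequality $p_*(\theta)<1$ is equivalent to $P_{z_2s_*}<R$, which is linear in $\theta$ with coefficients computable from (10). ∎

The following lower bounds do not depend on the complexity of semidefinite programming. They transfer Khachiyan's repeated-squaring example [20].

**Corollary 2.** *Fix a rational $\rho\in(0,1]$, and let $h\ge1$ and $N=m_1=1$.*

1. *Every Boolean combination of polynomial sign conditions on $(A,B,C,D,K)$ that decides rationalizability for stabilizing instances with $n=5h+4$ contains a polynomial of degree at least $2^h$.*
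2. *There is a rational instance with $n=5h+3$ and bit size polynomial in $h$ such that $\Theta\ne\varnothing$ and every $\theta\in\Theta$ satisfies $1+\|Q\|/R\ge2^{2^h-\operatorname{poly}(h)}$.*

**Proof.** Take the pencil with the blocks

$$\begin{bmatrix}p_1&\alpha\\\alpha&1\end{bmatrix},\qquad\begin{bmatrix}p_{l+1}&p_l\\p_l&1\end{bmatrix}\quad(1\le l<h),\qquad\beta-p_h .$$

The data of (9) are affine in $(\alpha,\beta)$, and by Theorem 2 they are rationalizable if and only if $\beta>\alpha^{2^h}$. Restrict the polynomials of the test to this plane. Some non-zero restriction must vanish on the whole curve $\beta=\alpha^{2^h}$, since otherwise all signs would be constant near some point of the curve. That restriction is divisible by $\beta-\alpha^{2^h}$, which proves item 1.

For item 2, drop the last block and set $\alpha=2$. Then $\Theta\ne\varnothing$, and $\|P\|/R\ge p_h(\theta)>2^{2^h}$ on $\Theta$. By (10), $\|P\|\le\|\mathcal L^{-1}\|(\|Q\|+R)$. Cramer's rule gives $\|\mathcal L^{-1}\|\le2^{\operatorname{poly}(h)}$. ∎

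**Remark 3.** In [11], elements of $\Theta$ are obtained by sampling the kernel and retaining the admissible samples. The kernel formula is exact, but it cannot yield an efficient sampling method in general. By Corollary 2, every rational element of a non-empty solution set may need exponentially many digits.

## 4 Illustrative Examples

To illustrate Theorem 1, consider $dx=(x+u)\,dt$ with $u=-Kx$ and $K>1$. Here $S(\lambda)=(\lambda-1)/(\lambda+K-1)$. By Corollary 1, the gain is rationalizable on the plant if and only if $K>2$. By Theorem 1 and Corollary 1, it is rationalizable on some extension if and only if

$$K>1+\sqrt{1-\rho^2}.$$

Let $\rho=0.8$ and $K=1.7$, so that Kalman's criterion fails but the second threshold is exceeded. Append $ds=-s\,dt+x\,d\omega+u\,d\omega_1$ and choose

$$Q=\operatorname{diag}(0.015,\,1.75),\qquad R=0.125,\qquad P=\operatorname{diag}(1,\,0.875).$$

The terms in $s^2$ cancel, and the left side of (5) equals

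$$0.015x^2+0.125u^2+2x(x+u)+0.875(x^2+1.6xu+u^2)=(u+1.7x)^2 .$$

The gain is thus optimal on the extension. No number of hidden states makes a gain $K\le1.6$ optimal at this correlation.

To illustrate Theorem 2, let $F(p)$ be the symmetric $3\times3$ matrix with unit diagonal and off-diagonal entries $p_1,p_2,p_3$. Then (9) has 15 states and one input. Observing $u=-z_2$ reveals exactly one fact about the three normalized entries $p_j(\theta)$ of the value matrix: they form a nonsingular correlation matrix.

## 5 Conclusion

We characterized when inverse LQ differential games with state- and control-dependent noise are solvable. For independent noise and input matrices of full column rank, Kalman's criterion holds in a mean-square form. For any positive correlation, a relaxed form of it characterizes equilibria up to hidden states, while the problem on a prescribed plant encodes arbitrary strict linear matrix inequalities with one scalar input. The hardness results concern exact decisions on specially structured plants and do not preclude numerical solution of well-conditioned instances. We have not determined the complexity of checking (6) for independent, non-zero noise.
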